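# Which conditionals determine which: an identifiability criterion for masked prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked prediction objective fits some of the conditional distributions of the data, and the trained model is then asked about others. Which of these are fixed by the training tasks? Gelman and Speed (1993) raised the question for the joint distribution. Their proposed characterization was corrected in 1999, and to our knowledge it has not been replaced.

We settle their question and its extension to an arbitrary downstream conditional. For strictly positive distributions, we give a necessary and sufficient combinatorial criterion that can be tested in polynomial time. For the joint distribution, it holds at every vocabulary size. For general targets, it holds once the vocabulary size is at least twice the length of the longest training context, and some restriction of this kind is unavoidable.

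The main step describes all possible sets of conditionals on which two positive distributions agree: they correspond to rankings of the subsets of positions. We also bound downstream excess risk by training excess risk, and show that the best distribution-free constant is a maximum flow. As a further consequence, implication between conditional independence statements about a common label is decidable in polynomial time.

## 1 Introduction

Many generative and self-supervised models are trained by hiding part of a sample and predicting it from another part. Next-token prediction, masked language modeling (Devlin et al., 2019) and translation between modalities all have this form. The designer chooses which conditional distributions to fit, and hopes that they carry enough information to answer questions that never appeared in training.

It is not obvious when this hope is justified. The chain rule shows that next-token predictors determine the joint distribution. So do the predictors of each token from all the others, provided that the distribution is positive (Brook, 1964; Besag, 1974). Gelman and Speed (1993) sought the general rule and proposed one based on nested sequences of conditionals. Their condition is sufficient but not necessary (Gelman and Speed, 1999; see also Arnold et al., 2001). The difficulty is that conditionals can constrain one another around a cycle. For example, $p(x_1|x_2,x_3)$, $p(x_2|x_3)$ and $p(x_3|x_1)$ determine $p$, because together they define a Markov chain whose stationary law is $p(x_3)$.

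In this work, we characterize when a collection of prediction tasks determines a target conditional $p(x_C|x_D)$, with no parametric assumption on $p$. The joint distribution is the special case in which $C$ contains every position.

Our results have three main messages.

- **Identifiability is a covering condition.** Each task sees certain sets of positions. The joint distribution is identified exactly when every nonempty set is seen (Theorem 1). For a general target, some subcollection must cover both the target and its own contexts (Theorem 2).
- **Agreement between two distributions is governed by a ranking.** Every pair of positive distributions induces a ranking of the sets of positions, from which their common conditionals can be read. Conversely, every ranking occurs (Theorem 3). This converse is the main technical contribution.
- **Transfer has three regimes.** Downstream excess risk is bounded by training excess risk with a universal constant, or with a constant that must depend on the data, or not at all (Theorem 4).

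Section 2 gives the definitions and Section 3 states the results. Section 4 contains the main proofs, and the remaining ones are in the appendix. We discuss earlier work in Section 5 and close with open questions.

## 2 Setup

### 2.1 Models

A sample is a sequence $x=(x_1,\dots,x_n)$ of tokens from a vocabulary of size $d\ge2$, which we identify with $\mathbb Z_d$. We write $p$ for the data distribution and $q$ for a competing joint distribution. For $S\subseteq[n]$, the subsequence indexed by $S$ is $x_S$, and its marginal laws are $p_S$ and $q_S$.

### 2.2 Prediction tasks

A *task* $(A|B)$ is a pair of disjoint subsets of $[n]$ with $A\neq\emptyset$. It asks for a prediction of $x_A$ from $x_B$. We call $B$ its *context* and $A\cup B$ its *scope*. In examples we drop braces, as in $(1|23)$.

Under the logarithmic loss, the optimal predictor is $p(x_A|x_B)$, and the excess risk of $q$ is

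$$\Delta(A|B)=\mathbb E_p\log\frac{p(x_A|x_B)}{q(x_A|x_B)}.$$

We say that $p$ and $q$ *agree* on a task if their optimal predictors coincide. Throughout, $\mathcal T$ is a collection of $m\ge1$ training tasks and $(C|D)$ is a target task. The following definition extends the one that Liu et al. (2022) use for hidden Markov models.

**Definition (Identifiability).** The collection $\mathcal T$ *determines* $(C|D)$ if any two positive distributions that agree on all tasks in $\mathcal T$ also agree on $(C|D)$. It *identifies the joint distribution* if it determines $([n]\,|\,\emptyset)$.

### 2.3 Assumptions

The first assumption is in force unless stated otherwise. It is also made by Gelman and Speed, and it ensures that every conditional is defined.

**Assumption 1 (Positivity).** Every sequence has positive probability under $p$ and $q$.

The second is used only to prove necessity for general targets.

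**Assumption 2 (Vocabulary size).** We have $d\ge 2s$, where $s$ is the size of the largest context in $\mathcal T$.

Appendix B shows that Assumption 2 cannot simply be removed.

### 2.4 Likelihood ratios of marginals

For $S\subseteq[n]$, put

$$f_S=q_S/p_S,\qquad K(S)=\mathrm{KL}(p_S\|q_S).$$

If $T\subseteq S$, then $f_T=\mathbb E_p[f_S\mid x_T]$ and $K(T)\le K(S)$. The chain rule gives $\Delta(A|B)=K(A\cup B)-K(B)$. Hence

$$p,q\text{ agree on }(A|B)\iff f_{A\cup B}=f_B\iff K(A\cup B)=K(B).\tag{1}$$

We will use a quantitative form of the classical intersection property of positive distributions. It is proved in Appendix A.1.

**Lemma 1 (Intersection).** Let $M,B\subseteq S$, and suppose that all values of $p_S$ are at least $\eta$. Then

$$K(S)-K(M\cap B)\le\frac{75}{\eta}\Big[\big(K(S)-K(M)\big)+\big(K(S)-K(B)\big)\Big].$$

## 3 Identifiability from a collection of tasks

### 3.1 The joint distribution

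We say that $(A|B)$ *sees* a set $M$ if

$$M\subseteq A\cup B\quad\text{and}\quad M\not\subseteq B.$$

A collection sees $M$ if one of its members does. This notion answers the question of Gelman and Speed.

**Theorem 1 (Identifiability of the joint distribution).** For every $d\ge2$, the following are equivalent.

1. $\mathcal T$ identifies the joint distribution.
2. $\mathcal T$ sees every nonempty subset of $[n]$.
3. There are tasks $(A_1|B_1),\dots,(A_r|B_r)$ in $\mathcal T$ such that $A_1\cup\dots\cup A_r=[n]$ and, for every $t$,
$$A_t\cup B_t\supseteq[n]\setminus(A_1\cup\dots\cup A_{t-1}).$$

In the example from the introduction, $(1|23)$ sees the four sets containing $1$, the task $(2|3)$ sees $\{2\}$ and $\{2,3\}$, and $(3|1)$ sees $\{3\}$.

### 3.2 Beyond the joint distribution

For a general target, it is not enough that $\mathcal T$ sees every set that the target sees. The task $(2|1)$ sees $\{2\}$, but it does not determine the law of $x_2$, because the law of its context is unknown. Other tasks may supply that law, but they have contexts of their own. The right condition requires this process to close up, and allows it to do so in a cycle.

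**Definition (Certificate).** A subcollection $\mathcal R\subseteq\mathcal T$ is a *certificate* for $(C|D)$ if it sees every set $M\not\subseteq D$ that is contained in $C\cup D$ or in the scope of a member of $\mathcal R$.

**Theorem 2 (Identifiability of a downstream task).** If $\mathcal T$ contains a certificate for $(C|D)$, then it determines $(C|D)$. Under Assumption 2, the converse holds.

A certificate can be found, or ruled out, in time $O(m^3n^2)$. Given the optimal predictors of a certificate as rational tables, the target predictor can be computed in time polynomial in the size of those tables.

For example, let $\mathcal T$ consist of all tasks that predict one token from exactly $b<n$ others. It sees precisely the nonempty sets of size at most $b+1$. It therefore contains a certificate for $(C|D)$ exactly when $|C\cup D|\le b+1$.

The converse in Theorem 2 requires two distributions that agree exactly on many overlapping conditionals. We cannot fix $p$ to be uniform and perturb only $q$: if $p$ is uniform, agreement on $(2|1)$ already forces $q_2=p_2$. Both distributions must move, and the constraints are then nonlinear. We solve them by classifying all patterns of agreement.

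A *ranking* is a linear order on the subsets of $[n]$, which need not be related to inclusion. Write $\operatorname{top}(S)$ for the highest-ranked subset of $S$. The ranking *respects* $(A|B)$ if $\operatorname{top}(A\cup B)\subseteq B$.

**Theorem 3 (Patterns of agreement).**

(a) For any positive $p,q$, there is a ranking that respects exactly the tasks on which $p$ and $q$ agree.

(b) Conversely, fix a ranking, and suppose that $d\ge2|\operatorname{top}(S)|$ whenever $\operatorname{top}(S)\neq S$. Then there are positive $p,q$ that agree on exactly the tasks it respects. In particular, every ranking occurs when $d\ge2n$.

*Proof sketch for (b).* We construct the marginals of $p$ and $q$ from small sets to large ones. The ratio $f_S$ depends only on the tokens in $\operatorname{top}(S)$, and its distance from $1$ is a power of $\varepsilon$ set by the rank of that set. Lower-ranked sets then cause inconsistencies of smaller order. We remove each one exactly, by a small correction to $p_S$ that leaves all earlier marginals unchanged.

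### 3.3 Beyond exact predictors

We next ask how errors transfer. Give each training task a weight $w_{A|B}>0$, and let

$$L=\sum_{(A|B)\in\mathcal T}w_{A|B}\,\Delta(A|B)$$

be the excess training risk. Form a network whose nodes are the contexts and scopes of the training tasks and of the target. Each training task gives an arc $B\to A\cup B$ of capacity $w_{A|B}$. Each pair of nodes $T\subsetneq S$ gives an arc $S\to T$ of infinite capacity. Let $\kappa$ be the value of a maximum flow from $D$ to $C\cup D$.

**Theorem 4 (Transfer of excess risk).**

(a) Let $\mathcal R$ be a certificate whose scopes have size at most $k$. Suppose that the marginals of $p$ on those scopes are at least $\eta$ everywhere. Then, for every positive $q$,
$$\Delta(C|D)\le(75/\eta)^k\sum_{(A|B)\in\mathcal R}\Delta(A|B).$$

(b) For all positive $p,q$, we have $\kappa\,\Delta(C|D)\le L$. If $d\ge4^{m+1}$, this is sharp: there are $c>0$ and a sequence of positive pairs along which $\Delta(C|D)\to c$ and $L\to\kappa c$.

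All three regimes occur for the cycle $(2|1),(3|2),\dots,(1|n)$ with $n\ge4$ and unit weights.

- The reversed task $(1|2)$ has $\kappa=1$, so its excess risk is at most $L$.
- The marginal $(1|\emptyset)$ has a certificate but $\kappa=0$. It is determined, but no distribution-free bound holds.
- The task $(3|1)$ has no certificate and is not determined.

Finally, the results apply to feature selection. For a label $Z$, the statement $Z\perp X_A\mid X_B$ says that the features in $A$ are irrelevant once those in $B$ are known.

**Corollary 5 (Irrelevance of features).** Over all finite alphabets, consider the implication

$$\big[\,Z\perp X_A\mid X_B\ \text{ for all }(A|B)\in\mathcal T\,\big]\ \Longrightarrow\ Z\perp X_C\mid X_D.$$

It holds for all positive laws of $(Z,X)$ if and only if $\mathcal T$ contains a certificate. It holds for all laws, positive or not, if and only if $\kappa>0$. Both questions are decidable in polynomial time.

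Theorems 1 and 2 also characterize identifiability for real-valued tokens with positive densities (Appendix A.4).

## 4 Proofs

Section 4.1 shows that certificates suffice. Section 4.2 constructs distributions from rankings, and Section 4.3 constructs a ranking when there is no certificate. Section 4.4 treats the joint distribution.

### 4.1 Proof of Theorem 4(a): certificates suffice

Let $h$ be the largest value of $K$ on a scope of $\mathcal R$, and let $M_0$ be a scope attaining it. The certificate sees $C\cup D$, so this set lies in a scope and $K(C\cup D)\le h$.

We define a decreasing sequence of subsets of $M_0$. If $M_t\not\subseteq D$, some $(A_t|B_t)\in\mathcal R$ sees $M_t$. Put

$$S_t=A_t\cup B_t,\qquad M_{t+1}=M_t\cap B_t\subsetneq M_t.$$

Write $\Lambda=75/\eta$. Since $K(S_t)\le h$ and $\Lambda\ge1$, Lemma 1 gives

$$\begin{aligned}
h-K(M_{t+1})&\le h-K(S_t)+\Lambda\big[K(S_t)-K(M_t)+\Delta(A_t|B_t)\big]\\
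&\le\Lambda\big[h-K(M_t)+\Delta(A_t|B_t)\big].
\end{aligned}$$

After $r\le k$ steps we reach $M_r\subseteq D$. No task is used twice, because all later sets lie in its context. As $K(M_0)=h$, we obtain

$$\Delta(C|D)=K(C\cup D)-K(D)\le h-K(M_r)\le\Lambda^k\sum_{(A|B)\in\mathcal R}\Delta(A|B).$$

This proves Theorem 4(a), and with it the first assertion of Theorem 2. $\square$

**Computing the target.** The argument uses $q$ only inside one scope at a time. It therefore applies to any family of positive probability tables $q_S$, one for each scope of $\mathcal R$, that have equal marginals on pairwise intersections. The family need not come from a joint distribution.

Impose on such a family the linear equations

$$q_{A\cup B}(x_A,x_B)=p(x_A|x_B)\sum_{x_A'}q_{A\cup B}(x_A',x_B),\qquad (A|B)\in\mathcal R,$$

and maximize its smallest entry. This linear program has polynomial size. Its optimum is positive, since the marginals of $p$ are feasible. By the argument above, an optimal solution satisfies $q(x_C|x_D)=p(x_C|x_D)$.

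### 4.2 Proof of Theorem 3: rankings describe agreement

**Part (a).** Rank the sets by decreasing $K$, breaking ties first by increasing size and then arbitrarily. Let $S=A\cup B$ and $M=\operatorname{top}(S)$. By monotonicity, $M$ has the smallest size among the subsets of $S$ with $K(M)=K(S)$.

If $M\subseteq B$, then $K(B)=K(S)$. Conversely, if $K(B)=K(S)$, Lemma 1 gives $K(M\cap B)=K(S)$, and minimality gives $M\subseteq B$. Now apply (1).

**Part (b).** Let $E_i$ denote uniform averaging over the coordinate $x_i$. The following lemma supplies the corrections.

**Lemma 2 (Correction).** Let $|M|=k\ge1$ and $d\ge2k$. There is a nonzero function $\gamma_M:\mathbb Z_d^M\to\mathbb R$, with $E_i\gamma_M=0$ for all $i\in M$, that has the following property. For every $g$ in a neighborhood of $\gamma_M$, there is a linear operator $R_g$ on functions of $x_M$, with norm bounded uniformly in $g$, such that

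$$E_i(R_ge)=0\quad\text{and}\quad E_i(g\,R_ge)=E_ie\qquad\text{for all functions }e\text{ and all }i\in M.\tag{2}$$

*Proof.* Call $\sum_{i\in M}x_i\in\mathbb Z_d$ the *level* of $x$, and set

$$\gamma_M(x)=\mathbf 1\big[\text{the level of }x\text{ lies in }\{0,\dots,k-1\}\big]-k/d.$$

Randomizing any one coordinate makes the level uniform, so $E_i\gamma_M=0$.

Let $H$ be the span of the functions that ignore at least one coordinate. Every $h\in H$ satisfies

$$\sum_{J\subseteq M}(-1)^{|J|}h(x-\mathbf 1_J)=0,$$

where $\mathbf 1_J$ is the indicator vector of $J$. This identity expresses $h(x)$ through values on the $k$ preceding levels. Hence a member of $H$ that vanishes on $k$ consecutive levels vanishes everywhere.

Suppose that $h+\gamma_Mh'=0$ with $h,h'\in H$. Then $h+(1-k/d)h'$ vanishes on levels $0,\dots,k-1$, and $h-(k/d)h'$ vanishes on the remaining $d-k\ge k$ levels. Both functions are therefore zero, so $h=h'=0$.

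Let $\pi$ be the orthogonal projection onto $H$, and define

$$\Phi_g\delta=(\pi\delta,\pi(g\delta))\in H\times H.$$

Its adjoint is $(h,h')\mapsto h+gh'$, which is injective at $g=\gamma_M$. Thus $\Phi_g^*(\Phi_g\Phi_g^*)^{-1}$ is a right inverse of $\Phi_g$, defined and continuous for $g$ near $\gamma_M$. Let $R_ge$ be its value at $(0,\pi e)$. Then $R_ge$ and $gR_ge-e$ are orthogonal to $H$. A function is orthogonal to $H$ exactly when every $E_i$ annihilates it, which gives (2). $\square$

We return to the ranking. Let $a(S)\ge1$ be the position of $\operatorname{top}(S)$, with position $1$ the highest. For $T\subseteq S$,

$$\operatorname{top}(T)=\operatorname{top}(S)\ \text{ if }\operatorname{top}(S)\subseteq T,\qquad a(T)\ge a(S)+1\ \text{ otherwise.}\tag{3}$$

Consider the nonempty sets $M$ with $\operatorname{top}(M)=M$. If $M$ is also the top of a larger set, then $d\ge2|M|$, and we take $\gamma_M$ from Lemma 2. Otherwise we take

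$$\gamma_M(x)=\mathbf 1\Big[\sum_{i\in M}x_i=0\Big]-\frac1d,\tag{4}$$

which is also nonzero and is annihilated by each $E_i$ with $i\in M$.

For all sufficiently small $\varepsilon>0$, we construct functions $u_S,v_S$ of $x_S$. They will be the densities of $p_S$ and $q_S-p_S$ relative to the uniform law. We require:

- **(i)** $E_iu_S=u_{S\setminus i}$ and $E_iv_S=v_{S\setminus i}$ for all $i\in S$.
- **(ii)** $u_S=1+O(\varepsilon)$.
- **(iii)** $v_S=g_{\operatorname{top}(S)}\,u_S$. Here $g_\emptyset=0$, and for nonempty $M=\operatorname{top}(M)$, $g_M$ is a function of $x_M$ of the form $\varepsilon^{a(M)}(\gamma_M+O(\varepsilon))$.

The implied constants depend only on $n$, $d$ and the ranking.

Start with $u_\emptyset=1$ and $v_\emptyset=0$, and proceed by induction on $|S|$. Put

$$\tilde u=\sum_{T\subsetneq S}(-1)^{|S\setminus T|+1}u_T,\qquad \tilde v=\sum_{T\subsetneq S}(-1)^{|S\setminus T|+1}v_T.$$

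After applying $E_i$, the terms for $T$ and $T\cup\{i\}$ cancel whenever $T\subsetneq S\setminus i$. Therefore

$$E_i\tilde u=u_{S\setminus i},\qquad E_i\tilde v=v_{S\setminus i}.\tag{5}$$

The signs sum to one, so $\tilde u=1+O(\varepsilon)$. Write $M=\operatorname{top}(S)$ and $a=a(S)$.

**Case 1, $M=\emptyset$.** By (3), all subsets of $S$ have empty top. Take $u_S=\tilde u$ and $v_S=0$.

**Case 2, $M=S$.** Take

$$u_S=\tilde u,\qquad v_S=\tilde v+\varepsilon^a\gamma_S,\qquad g_S=v_S/u_S.$$

Property (i) follows from (5). By (3), $\tilde v=O(\varepsilon^{a+1})$, which gives (iii).

**Case 3, $\emptyset\ne M\subsetneq S$.** The function $g_M$ has already been defined. Set

$$g=\varepsilon^{-a}g_M=\gamma_M+O(\varepsilon),\qquad e=\varepsilon^{-a}(\tilde v-g_M\tilde u).$$

We first show that $e=O(\varepsilon)$. In the sum defining $\tilde v$, each $v_T$ with $T\supseteq M$ equals $g_M(1+O(\varepsilon))$, and the signs of these terms sum to one. Every other term is $O(\varepsilon^{a+1})$ by (3). Hence $\tilde v$ and $g_M\tilde u$ both equal $g_M+O(\varepsilon^{a+1})$, as needed.

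Next, for $j\in S\setminus M$ we have $\operatorname{top}(S\setminus j)=M$. By (5) and the induction hypothesis,

$$E_je=\varepsilon^{-a}(v_{S\setminus j}-g_Mu_{S\setminus j})=0.$$

Let $\delta=R_ge$, where $R_g$ acts on the coordinates in $M$, separately for each value of $x_{S\setminus M}$. Then $\delta=O(\varepsilon)$. We have $E_i\delta=0$ for $i\in M$ by (2). We also have $E_j\delta=R_gE_je=0$ for $j\in S\setminus M$, because $R_g$ is linear and does not depend on $x_j$. Define

$$u_S=\tilde u+\delta,\qquad v_S=g_Mu_S.$$

Properties (ii) and (iii) hold, and so does (i) for $u_S$. For $j\in S\setminus M$, we have $E_jv_S=g_Mu_{S\setminus j}=v_{S\setminus j}$. For $i\in M$, equation (2) gives

$$E_iv_S=E_i(g_M\tilde u)+\varepsilon^aE_i(g\delta)=E_i(g_M\tilde u+\varepsilon^ae)=E_i\tilde v=v_{S\setminus i}.$$

This completes the induction.

Now set $p=d^{-n}u_{[n]}$ and $q=d^{-n}(u_{[n]}+v_{[n]})$. By (i) both have total mass one, and by (ii) and (iii) both are positive for small $\varepsilon$. Their marginal likelihood ratios are

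$$f_S=1+g_{\operatorname{top}(S)}.$$

If the ranking respects $(A|B)$, then $A\cup B$ and $B$ have the same top, so $f_{A\cup B}=f_B$. If it does not, then $M=\operatorname{top}(A\cup B)$ is nonempty and $a(B)>a(M)$. In that case

$$f_{A\cup B}-f_B=\varepsilon^{a(M)}(\gamma_M+O(\varepsilon))\ne0$$

for small $\varepsilon$. There are finitely many tasks, so one $\varepsilon$ works for all of them, and (1) finishes the proof. $\square$

### 4.3 Proof of Theorem 2: certificates are necessary

For a collection $\mathcal R$ and a set $S$, define $\operatorname{peel}_{\mathcal R}(S)$ as follows. Start with $M=S$. While some $(A|B)\in\mathcal R$ sees $M$, replace $M$ by $M\cap B$.

The result is not seen by $\mathcal R$, and it contains every subset $N$ of $S$ that is not seen by $\mathcal R$. Indeed, if $N\subseteq M\subseteq A\cup B$ and $N$ is unseen, then $N\subseteq B$, so $N$ survives the step. In particular, the order of the steps is immaterial.

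Consider the following algorithm.

1. Set $\mathcal R=\mathcal T$.
2. While some $(A|B)\in\mathcal R$ has $M=\operatorname{peel}_{\mathcal R}(B)\not\subseteq D$, record $M$ and delete from $\mathcal R$ every task whose context contains $M$.
3. Compute $M_*=\operatorname{peel}_{\mathcal R}(C\cup D)$. Accept if $M_*\subseteq D$, and reject otherwise.

Each pass through step 2 deletes a task. There are thus $O(m^2)$ peeling computations, each taking time $O(mn^2)$.

**Case 1, the algorithm accepts.** Let $N$ be unseen by the final $\mathcal R$. If $N\subseteq C\cup D$, then $N\subseteq M_*\subseteq D$. If $N$ lies in the scope of some $(A|B)\in\mathcal R$, then $N\subseteq B$, so $N\subseteq\operatorname{peel}_{\mathcal R}(B)\subseteq D$. Hence $\mathcal R$ is a certificate.

**Case 2, the algorithm rejects.** Let $M_1,\dots,M_r$ be the recorded sets, in order. Each lies in a context and so has size at most $s$.

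Suppose first that $|M_*|\le s$. Choose a ranking that begins

$$M_1,\ \dots,\ M_r,\ M_*,\ \emptyset,$$

keeping only the first occurrence of a repeated set. Every top belongs to this list.

Take $(A|B)\in\mathcal T$, and let $M=\operatorname{top}(A\cup B)$. If $M=\emptyset$, the task is respected. Otherwise the task was still in $\mathcal R$ when $M$ was first computed, since an earlier deletion would place an earlier listed set inside $B$. The task therefore does not see $M$, and so $M\subseteq B$. Thus every training task is respected. The target is not respected: its scope contains $M_*$, and none of $M_1,\dots,M_r,M_*$ lies in $D$.

If $|M_*|>s$, replace $M_*$ in the list by all of its supersets, itself included, in order of decreasing size. A training task whose scope contains one of $M_1,\dots,M_r$ is respected as before. Any other training task survives to step 3, so it does not see $M_*$. Its context is too small to contain $M_*$, so its scope does not contain $M_*$ either, and its top is empty. The target is again not respected. Moreover, a set whose top is one of the inserted supersets is its own top.

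In both situations, $|\operatorname{top}(S)|\le s$ whenever $\operatorname{top}(S)\neq S$. Under Assumption 2, Theorem 3(b) gives positive $p,q$ that agree on $\mathcal T$ and disagree on the target.

By Section 4.1, rejection therefore rules out a certificate. This last conclusion is purely combinatorial, so the algorithm is correct for every $d$. $\square$

### 4.4 Proof of Theorem 1: the joint distribution

If condition 2 holds, then $\mathcal T$ is a certificate for $([n]\,|\,\emptyset)$, and condition 1 follows from Section 4.1.

Suppose instead that a nonempty set $M$ is unseen. Let $p$ be uniform and let $q=p(1+\gamma_M)$, with $\gamma_M$ as in (4). Then $q$ is positive and differs from $p$. We have $f_S=1+\gamma_M$ if $M\subseteq S$, and $f_S=1$ otherwise. For every training task, $M$ lies in both the scope and the context, or in neither. By (1), $p$ and $q$ agree on $\mathcal T$, so condition 1 fails.

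Under condition 2, peeling $[n]$ ends at $\emptyset$. Each step replaces $M$ by $M\cap B=M\setminus A$, so the tasks used satisfy condition 3. Conversely, under condition 3, a nonempty $M$ is seen by the first task whose set $A_t$ meets it. $\square$

## 5 Related works

**Conditionally specified distributions.** The closest earlier work is that of Gelman and Speed (1993, 1999), and Arnold et al. (2001) survey the area. Stationarity arguments give sufficient conditions for uniqueness. They underlie partially collapsed Gibbs samplers (van Dyk and Park, 2008), the updating cycles of Kuo and Wang (2018), and the cyclic parameterizations of Evans (2015). Theorem 2 adds a matching necessary condition and applies to every target.

Condition 2 of Theorem 1 is the analogue, for conditional tables, of *completeness* for marginal log-linear parameters (Bergsma and Rudas, 2002). Evans (2015) studies whether every complete collection of such parameters is a smooth parameterization. That question concerns individual interaction parameters, and we do not resolve it.

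**Masked prediction.** Y. Li et al. (2024) bound the error in the joint distribution using approximate tensorization of entropy, a family of inequalities related to Lemma 1. Cai and Shi (2026) study how the mask schedule affects the stability of joint recovery. The preprint *Joint Coding from Masked Predictions* (2026) concerns joint codes built from masked predictors, and we make no priority claim for the special case of Theorem 4(b) whose target is the whole sequence. Majid et al. (2025) ask when learned conditionals are compatible with any joint distribution. We assume compatibility and study uniqueness.

**Conditional independence and feature selection.** Implication between conditional independence statements is undecidable for general discrete variables (Kühne and Yashfe, 2022; C. T. Li, 2023). Tractable cases include marginal statements (Geiger et al., 1991) and statements that involve all variables (Geiger and Pearl, 1993). Parity counterexamples like the one in Section 4.4 are standard in that literature.

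Studený (1992) proved that conditional independence has no finite axiomatization by telescoping information around cycles of statements about a single variable. Those cycles belong to the class decided by Corollary 5, and the inequality in Theorem 4(b) uses the same telescoping. Its sharpness rests on classical secret sharing (Ito et al., 1987; Benaloh and Leichter, 1988). Kenig and Suciu (2022) study the general distinction between exact and approximate implication.

Theorem 3 is close in spirit to the result of Cover and Van Campenhout (1977) that every strict monotone ordering of feature sets by Bayes error can occur. Our construction must also enforce exact equalities while keeping every probability positive.

## 6 Conclusion

We characterized the conditionals that a collection of prediction tasks determines, and showed how to recognize and compute them. The same analysis separates transfer that holds uniformly from transfer that depends on the data.

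Several questions remain. What is the complexity of the problem for a fixed small vocabulary, and must the vocabulary in Theorem 2 grow with the context size? Which additional targets are determined for almost every distribution, rather than for all of them? What is the best dependence on $\eta$ in Theorem 4(a)?

## Appendix A Remaining proofs

### A.1 Proof of Lemma 1

Let $\psi(r)=\min(r,r^2)$. For $T\subseteq S$, put $u=\log(f_S/f_T)$ and $\rho=\|u\|_\infty$. Since $\mathbb E_pe^u=1$,

$$K(S)-K(T)=-\mathbb E_pu=\mathbb E_p[e^u-1-u].$$

For every real $z$, we have $e^z-1-z\ge\psi(|z|)/3$. This follows from Taylor's formula when $z\ge-1$, and from convexity when $z\le-1$. We also have $e^z-1-z\le z^2$ for $|z|\le1$, and $-\mathbb E_pu\le\rho$. Hence

$$\frac\eta3\,\psi(\rho)\le K(S)-K(T)\le\psi(\rho).\tag{6}$$

Let $r$ be the larger of $\|\log(f_S/f_M)\|_\infty$ and $\|\log(f_S/f_B)\|_\infty$. Then $\|\log f_M-\log f_B\|_\infty\le2r$. Fix the coordinates in $B\setminus M$ to zero in $\log f_B$. This gives a function $\ell$ of $x_{M\cap B}$ with $\|\log f_M-\ell\|_\infty\le2r$.

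Since $f_{M\cap B}=\mathbb E_p[f_M\mid x_{M\cap B}]$, we also have $\|\log f_{M\cap B}-\ell\|_\infty\le2r$. Thus $\|\log(f_S/f_{M\cap B})\|_\infty\le5r$. The upper bound in (6) gives

$$K(S)-K(M\cap B)\le\psi(5r)\le25\,\psi(r).$$

The lower bound in (6), applied to whichever of $M$ and $B$ attains $r$, completes the proof. $\square$

### A.2 Proof of Theorem 4(b): the distribution-free constant

A cut is a set of nodes that contains $D$ and not $C\cup D$. Its capacity is finite exactly when it is closed under passing to nodes that are subsets. By the max-flow min-cut theorem, $\kappa$ is the least capacity of a cut.

For $K(D)\le\theta<K(C\cup D)$, the nodes with $K(S)\le\theta$ form a cut of finite capacity. Therefore

$$\sum_{(A|B)\in\mathcal T}w_{A|B}\,\mathbf 1\big[K(B)\le\theta<K(A\cup B)\big]\ge\kappa.$$

Integrating over $\theta$ gives $L\ge\kappa\,\Delta(C|D)$. This step uses only the monotonicity of $K$.

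For sharpness, let $\mathcal D$ be a minimum cut, and let $Z$ be a random bit. Every node $S\notin\mathcal D$ is nonempty. For each such node, independently given $Z$, draw bits $(b_{S,i})_{i\in S}$ uniformly subject to their sum being $Z$ modulo $2$. Let token $i$ encode all the bits $b_{S,i}$. There are at most $2m+2$ nodes, so $4^{m+1}$ symbols suffice.

If a node $T$ is outside $\mathcal D$, then $x_T$ determines $Z$. If $T\in\mathcal D$, then $T$ contains no node outside $\mathcal D$. It misses at least one bit from every group, so $x_T$ is independent of $Z$.

Let $p$ and $q$ be the laws of $x$ when $Z$ has mean $1/2$ and $1/3$, respectively. Let $c>0$ be the KL divergence between these two laws of $Z$. On every node,

$$K(T)=c\,\mathbf 1[T\notin\mathcal D].$$

Hence $\Delta(C|D)=c$ and $L=\kappa c$.

Finally, mix both laws with the uniform law, giving the latter weight $\varepsilon$. The original marginals have equal supports, and points outside those supports contribute zero to the new divergences. Each $K(T)$ therefore converges to the value above as $\varepsilon\to0$. $\square$

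### A.3 Proof of Corollary 5

For a positive law, $Z\perp X_A\mid X_B$ holds exactly when the laws of $X$ given the different values of $Z$ all agree on $(A|B)$. A certificate thus implies the conclusion, by Theorem 2. If there is no certificate, take the pair $p,q$ from Section 4.3 as the laws of $X$ given the two values of a fair bit $Z$.

For arbitrary laws, the function $K(S)=I(Z;X_S)$ is monotone, and $K(A\cup B)-K(B)=I(Z;X_A\mid X_B)$. If $\kappa>0$, the inequality in Appendix A.2 proves the implication. If $\kappa=0$, the construction there, with $Z$ fair and without mixing, satisfies every premise and violates the conclusion. Testing whether $\kappa>0$ is a reachability problem. $\square$

### A.4 Real-valued tokens

Suppose that $p$ and $q$ are positive densities on $\mathbb R^n$, and understand agreement almost everywhere. Replace $K(S)$ by the finite quantity $1-\mathbb E_p\sqrt{f_S}$. By the conditional Jensen inequality, $K(T)\le K(S)$ for $T\subseteq S$, with equality exactly when $f_T=f_S$.

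If $f_M=f_S=f_B$, Fubini's theorem shows that this function depends only on $x_{M\cap B}$, so it equals $f_{M\cap B}$. This is the exact form of Lemma 1. When $p$ and $q$ agree on a certificate, the argument of Section 4.1 now gives $K(M_t)=h$ at every step. Hence $K(D)=K(C\cup D)$, and they agree on the target.

For necessity, partition $\mathbb R$ into $d\ge\max(2,2s)$ intervals and fix a positive density on each. In a discrete counterexample, replace every token independently by a draw from its interval. Each marginal likelihood ratio is the original one, evaluated at the interval labels, so the pattern of agreement is unchanged.

## Appendix B Additional implications for binary tokens

Necessity in Theorem 2 can fail for small vocabularies.

**Proposition 6 (Dependence on the vocabulary).** The tasks

$$(13|\emptyset),\ (23|\emptyset),\ (4|\emptyset),\ (3|12),\ (3|14),\ (5|12),\ (34|5)$$

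determine $(34|\emptyset)$ when $d=2$, but not when $d\ge4$.

*Proof.* A ranking that begins $\{1,2\},\{1,4\},\{5\},\{3,4\},\emptyset$ respects all seven tasks and does not respect the target. Theorem 3(b) gives the claim for $d\ge4$.

Now let $d=2$, suppose that $p,q$ agree on the seven tasks, and put $\mu=q-p$. Agreement on $(A|B)$ gives $\mu_{A\cup B}=\mu_B\,p(x_A|x_B)$. The first three tasks give $\mu_{13}=0$, $\mu_{23}=0$ and $\mu_4=0$. Consequently,

$$\mu_{12}=\alpha(-1)^{x_1+x_2},\qquad\mu_{14}=\beta(-1)^{x_1+x_4}$$

for some reals $\alpha,\beta$.

If $\alpha=0$, the task $(5|12)$ gives $\mu_5=0$, and then $(34|5)$ gives $\mu_{34}=0$. If $\beta=0$, the task $(3|14)$ gives $\mu_{34}=0$.

Suppose that both are nonzero. Summing $\mu_{123}=\mu_{12}\,p(x_3|x_1,x_2)$ over $x_1$, or over $x_2$, gives zero. Hence $p(x_3|x_1,x_2)$ depends on neither variable, and $p(x_3|x_1)=p(x_3)$. Summing $\mu_{134}=\mu_{14}\,p(x_3|x_1,x_4)$ over $x_4$ also gives zero, so $p(x_3|x_1,x_4)=p(x_3|x_1)=p(x_3)$. It follows that $\mu_{34}=p_3\,\mu_4=0$. $\square$
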